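# Replica Placement on Directed Graphs of Bounded Tree-width: An $O(\sqrt{\log t})$-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For replica placement on networks of tree-width $t$, the published approximation ratios are at least linear in $t$, and for DAGs they also depend on the degree. We give a deterministic $O(\sqrt{\log t})$-approximation algorithm for all directed and undirected graphs of tree-width $t$. It respects the capacity and distance constraints exactly and runs in polynomial time for each fixed $t$, with exponent $O(t)$. The ratio is at most 26 for $t\le7$. The algorithm also handles the Multiple policy, in which requests may be split and clients cannot host replicas. For that policy, with numbers encoded in binary, we prove that the ratio is optimal up to a constant factor for every sufficiently large fixed $t$, unless P = NP.

**Keywords and phrases** Approximation Algorithms, Hard Capacities, Tree-width, Configuration LP

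## 1 Introduction

Content delivery services keep copies (replicas) of a database at selected nodes of a network. A replica can handle only a limited volume of requests, and each client must be served from nearby. The replica placement problem asks for the fewest replicas that meet both conditions. This paper studies how its approximability depends on the tree-width of the network.

**Replica Placement Problem.** We are given a directed graph $G=(V,E)$ with $n$ nodes and non-negative edge lengths, and a set $A\subseteq V$ of *clients*, which have no in-edges. We are also given an integer *capacity* $W$. Each client $a$ has a positive integer *request* $r(a)\le W$ and a distance bound $d_{\max}(a)$. The client is *attachable* to a node $u$ if $u$ is reachable from $a$ and the shortest-path distance $d(a,u)$ is at most $d_{\max}(a)$.

A solution places at most one replica on each node, client nodes included. It assigns every client to a single replica to which the client is attachable, so that no replica receives a total request above $W$. The cost is the number of replicas. This is the model of Arora et al. [3], except that we allow cycles and do not require $W$ to be polynomially bounded.

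We also consider the *Multiple policy* of Benoit et al. [9]. There, a request may be divided among several replicas, and only non-client nodes may hold replicas. Feasibility can then be tested by a flow computation, and we assume that the input is feasible.

**Prior Work.** On general graphs, an $O(\log n)$ ratio follows from the greedy algorithm for capacitated set cover [21] (see [3]). Since the problem contains set cover, this order is optimal unless P = NP [13]. On trees, Benoit et al. [8] obtained a ratio linear in the degree, and Arora et al. [4] obtained a constant.

Arora et al. [3] then treated DAGs formed by joining components of degree $\Delta$ and tree-width $t$ in a tree-like fashion (TBDBT-DAGs). Their main theorem gives the ratio $136(\Delta+\max\{t,1\}+4)$, which is 680 for trees. Aggarwal et al. [1] removed the dependence on the degree for undirected graphs with unit lengths. Their solution costs at most $448(t+1)$ times the optimum, plus $O(t)$. To our knowledge, this is the best published bound in terms of tree-width.

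**Our Results.** The tree-width of a directed graph will mean that of its underlying undirected graph. For $t\ge1$, put
$$K=\Big\lceil\sqrt{3+2\log_2(t+1)}\,\Big\rceil .$$
Our main result is the following (Theorem 11).

- Replica placement on directed graphs of tree-width at most $t$ has a deterministic $(7K+5)$-approximation algorithm. Its running time is $n^{O(t)}$ times a polynomial in the input length. For the Multiple policy, the ratio is $7K+4$.

The ratio $7K+5$ is $O(\sqrt{\log t})$. It equals 26 for $t\le7$ and 33 for $8\le t\le89$. The result covers TBDBT-DAGs, whose tree-width is at most $\max\{t,1\}$. It also covers the model of [1]: replace each edge by two opposite edges, and make each client a leaf with an edge of length zero to its point of attachment.

Our second result is a matching lower bound for the Multiple policy (Theorem 15).

- There is a constant $c_0>0$ such that, for every sufficiently large fixed $t$, the Multiple policy with numbers in binary is NP-hard to approximate within $c_0\sqrt{\log t}$ on DAGs of tree-width at most $t$.

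**Discussion.** Our algorithm is polynomial for each fixed $t$, whereas the exponents in [1, 3] do not depend on $t$. Some loss in running time is unavoidable: a ratio of $O(\sqrt{\log t})$ in time polynomial in both $n$ and $t$ would contradict the hardness of set cover. Our lower bound uses exponentially large numbers and the ban on replicas at clients. It does not apply to the model of [3], where a ratio independent of $t$ remains possible.

The algorithm first opens a set of *rich* nodes, after which all other capacities can be ignored. This adapts the stable solutions of [3] and the de-capacitation step of [1]. We then solve a configuration LP, in place of the natural LP used in those papers. Its solution is a distribution over placements, and it gives one partial covering constraint per rich node.

Clients missed by the distribution with probability above $2^{-K}$ are handled by choosing individual nodes, at a loss of $O(K)$. For the remaining clients, we cut the graph into regions and take $K+1$ samples of the distribution in each region. A constraint then fails with probability $O(2^{-K^2})$, and repairing a region takes $O(t^2)$ replicas. Balancing these two quantities gives $K=O(\sqrt{\log t})$.

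Several ingredients have precedents. Our regions are a variant of the boundary bags and helper nodes of [1]. Separating elements by their fractional coverage is standard in partial covering [11, 16]. Bandyapadhyay et al. [7] obtain an additive loss equal to the number of constraints for colorful vertex cover. Treating elements of large marginal value separately before random rounding is a known device for submodular constraints [5, 12]. Bamas et al. [6] round LPs over dynamic programs with side constraints, which they allow to be violated.

## 2 Preliminaries

This section fixes the terminology, selects the rich nodes and states the LP.

**Assignments.** Let $\mathtt{Att}(a)$ be the set of nodes to which $a$ is attachable. A set $S$ *hits* $a$ if $S\cap\mathtt{Att}(a)\ne\emptyset$, and *misses* $a$ otherwise. Let $F$ be the set of nodes that may hold replicas. Thus $F=V$ for replica placement and $F=V\setminus A$ for the Multiple policy. For a numerical function $f$ and a set $X$, we write $f(X)=\sum_{u\in X}f(u)$.

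An *assignment* to $U\subseteq F$ consists of numbers $x(a,u)\ge0$, for $u\in U\cap\mathtt{Att}(a)$, with $\sum_ux(a,u)\le1$ for each client $a$. It *serves* $a$ if equality holds. The *load* of $u$ is $\sum_ar(a)x(a,u)$.

Let $\mathtt{opt}$ be the least size of a set $U\subseteq F$ that has an assignment serving all clients with loads at most $W$. This is a lower bound on the optimum of replica placement. For the Multiple policy it equals the optimum, by the integrality of flows.

**Graphs of Interest.**

▶ **Definition 1** (Tree-width). A *tree-decomposition* of $G$ is a tree $T$ with a *piece* $V_i\subseteq V$ at each of its vertices $i$. The two ends of every edge must share a piece, and the pieces containing any given node must form a non-empty subtree. The width is $\max_i|V_i|-1$, and the *tree-width* is the least possible width. ◀

We fix a rooted decomposition of width at most $t$ with at most $n$ pieces. It can be found in time $n^{O(t)}$ [2]. Let $\mathtt{top}(u)$ be the highest vertex of $T$ whose piece contains $u$. We use the following standard fact.

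▶ **Property 1.** *If a set of nodes is connected in the underlying undirected graph, then the pieces meeting it form a subtree of $T$.*

**Rich and Poor Nodes.** Call $U\subseteq F$ *saturable* if some assignment to $U$ gives every node of $U$ load exactly $W$. This can be tested by a flow computation, and subsets of saturable sets are saturable. Hence an inclusion-wise maximal saturable set can be found greedily.

▶ **Definition 2** (Rich and poor nodes). Fix a maximal saturable set $R$ and let $k=|R|$. The nodes of $R$ are *rich*, and those of $P=F\setminus R$ are *poor*. ◀

Since $kW\le r(A)\le\mathtt{opt}\cdot W$, we have $k\le\mathtt{opt}$.

**LP Formulation.** There is a variable $z(S)\ge0$ for every $S\subseteq P$, and a variable $x(a,v)\ge0$ for every client $a$ and every $v\in R\cap\mathtt{Att}(a)$.

$$\min\ \sum_{S\subseteq P}|S|\,z(S)$$
$$\sum_{S\subseteq P}z(S)=1\tag{1}$$
$$\sum_{v\in R\cap\mathtt{Att}(a)}x(a,v)\ \ge\sum_{S\text{ misses }a}z(S)\qquad(\forall a\in A)\tag{2}$$
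$$\sum_{a}r(a)\,x(a,v)\le W\qquad(\forall v\in R)\tag{3}$$

The LP has value at most $\mathtt{opt}$. To see this, take a set $U$ attaining $\mathtt{opt}$, put $z(U\setminus R)=1$, and keep the assignments to $U\cap R$. Any client missed by $U\setminus R$ is served entirely by $U\cap R$, so (2) holds.

## 3 Algorithm for Bounded Tree-width Graphs via Safe Sets

Let $(z,x)$ be an optimal LP solution, and view $z$ as a distribution over sets $S\subseteq P$. Define
$$y(u)=\Pr[u\in S],\qquad q(a)=\Pr[S\text{ misses }a],\qquad p(a)=1-q(a).$$
Then $Y:=y(P)$ is the LP value, so $Y\le\mathtt{opt}$. The union bound gives
$$y(\mathtt{Att}(a)\cap P)\ge p(a).\tag{4}$$

Decrease $x$ until (2) holds with equality for every client. For $v\in R$, put $w_v(a)=r(a)x(a,v)/q(a)$ if $q(a)>0$ and $v\in\mathtt{Att}(a)$, and put $w_v(a)=0$ otherwise. This is the load that $a$ will send to $v$ if the chosen poor nodes miss it.

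▶ **Definition 3** (Safe set). A set $X\subseteq P$ is *safe* for $B\subseteq A$ if it hits every $a\in B$ with $q(a)=0$, and
$$\sum_{a\in B\text{ missed by }X}w_v(a)\ \le\ \sum_{a\in B}w_v(a)\,q(a)\qquad(\forall v\in R).\tag{5}$$
◀

If $X_1$ and $X_2$ are safe for disjoint sets $B_1$ and $B_2$, then $X_1\cup X_2$ is safe for $B_1\cup B_2$. We may therefore treat two groups of clients separately.

▶ **Definition 4** (Shallow and deep clients). Let $\eta=2^{-K}$. A client $a$ is *shallow* if $q(a)>\eta$, and *deep* otherwise. ◀

Note that $K\ge3$. We first show how to solve the LP. We then find a safe set for each group and turn their union into a solution. Throughout, *efficiently* means deterministically and in time $n^{O(t)}$ times a polynomial in the input length.

### 3.1 Solving the LP

The separation problem for the dual has no capacities. We solve it by dynamic programming, as is usual for distance domination on tree-decompositions (see, e.g., [10]).

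▶ **Lemma 5.** *An optimal LP solution in which at most $2n+1$ sets $S$ have $z(S)>0$ can be computed efficiently.*

**Proof.** The dual has a free variable $\lambda$ and variables $\pi(a),\mu(v)\ge0$. It maximizes $\lambda-W\sum_v\mu(v)$, subject to $\pi(a)\le r(a)\mu(v)$ for $v\in R\cap\mathtt{Att}(a)$, and
$$\lambda\ \le\ \mathtt{val}(S):=|S|+\sum_{a\text{ missed by }S}\pi(a)\qquad(\forall S\subseteq P).$$
Suppose that we can minimize $\mathtt{val}$ efficiently. The ellipsoid method [15] then yields polynomially many sets $S$ that support an optimal primal solution. A basic optimal solution over these sets has at most $|A|+k+1\le2n+1$ positive variables.

To minimize $\mathtt{val}$, consider labelings $\phi:V\to P\cup\{\bot\}$. Let $\phi_i$ be the set of labels other than $\bot$ used on the piece $V_i$. Define
$$\mathtt{cost}(\phi)=\sum_i\big|\phi_i\setminus\phi_{\mathrm{parent}(i)}\big|+\sum_{a:\ \phi(a)\notin\mathtt{Att}(a)}\pi(a),$$
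where $\phi_{\mathrm{parent}(i)}$ is empty at the root.

Given $\phi$, let $S$ be its set of labels other than $\bot$. The first sum counts each of these at least once. Also, $S$ hits every client $a$ with $\phi(a)\in\mathtt{Att}(a)$. Hence $\mathtt{val}(S)\le\mathtt{cost}(\phi)$.

Conversely, given $S$, label each node $v$ by the node $u\in S$ that minimizes $d(v,u)$. Break ties by a fixed order on $S$, and use $\bot$ if no node of $S$ is reachable. If $v$ has label $u$, then so does every node on a shortest path from $v$ to $u$, since a label preferred by such a node would also be preferred by $v$. The nodes with label $u$ therefore form a connected set. By Property 1, the first sum counts $u$ at most once. Every client hit by $S$ has $\phi(a)\in\mathtt{Att}(a)$. Hence $\mathtt{cost}(\phi)\le\mathtt{val}(S)$.

It thus suffices to minimize $\mathtt{cost}$. Charge the penalty of client $a$ at $\mathtt{top}(a)$. Each term then depends only on the labels of one piece and its parent. For each $i$ and each of the at most $(n+1)^{t+1}$ labelings of $V_i$, compute the least cost incurred strictly below $i$. This is done bottom-up, by minimizing separately for each child over its labelings that agree with that of $V_i$ on shared nodes. The computation takes $n^{O(t)}$ operations. ◀

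### 3.2 Obtaining a Safe Set for the Shallow Clients

The next lemma does not use the tree-width. A union bound over the $k$ constraints would lose a factor of $\log k$. We avoid this by letting each constraint choose some private nodes, and by trying every threshold for what counts as a useful private node.

▶ **Lemma 6.** *A set of at most $6K\cdot\mathtt{opt}$ poor nodes that is safe for the shallow clients can be computed efficiently.*

**Proof.** All sums over clients in this proof range over shallow clients. For $v\in R$, let
$$G_v=\sum_aw_v(a)p(a),\qquad\mathtt{cov}_v(X)=\sum_{a\text{ hit by }X}w_v(a).$$
Shallow clients have $q(a)>0$, so safety amounts to $\mathtt{cov}_v(X)\ge G_v$ for all $v$. Discard the nodes $v$ with $G_v=0$. If none remain, output the empty set. Otherwise $Y>0$, and we put $N=\lceil2Y\rceil\le2\,\mathtt{opt}$. Define
$$\psi_v(X)=1-(1-\eta)\,\mathtt{cov}_v(X)/G_v .$$
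This function is non-increasing and $\psi_v(\emptyset)=1$. The constraint of $v$ holds exactly when $\psi_v(X)\le\eta$.

By (4) and the bound $p(a)<1-\eta$,
$$\sum_{u\in P}y(u)\big(\mathtt{cov}_v(X\cup\{u\})-\mathtt{cov}_v(X)\big)\ \ge\sum_{a\text{ missed by }X}w_v(a)p(a)\ \ge\ G_v-(1-\eta)\mathtt{cov}_v(X).$$
The right side equals $G_v\psi_v(X)$. Draw $u\in P$ with probability $y(u)/Y$. Since $(1-\eta)/Y\ge1/N$, we obtain, whenever $\psi_v(X)>0$,
$$\mathbb E\big[\psi_v(X\cup\{u\})\big]\le(1-1/N)\,\psi_v(X).\tag{6}$$

*Procedure.* We maintain a common set $X$, and a private set $X_{v,m}$ for each $v$ and each $m\in\{1,\dots,N\}$. All are initially empty. Write $\psi_{v,m}=\psi_v(X\cup X_{v,m})$, and call the pair $(v,m)$ *active* if $\psi_{v,m}>\eta$.

A *clean-up* repeats the following step for as long as possible. Find an active pair $(v,m)$ and a node $u\in P$ with
$$\psi_v(X\cup X_{v,m}\cup\{u\})\le(1-1/m)\,\psi_{v,m},$$
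and add $u$ to $X_{v,m}$.

We start with a clean-up and then run $\tau=2NK$ rounds. Each round adds one node to $X$, chosen as described below, and ends with a clean-up.

Just before the $j$-th addition to $X_{v,m}$, we have $e^{-K}<\eta<\psi_{v,m}\le e^{-(j-1)/m}$. Hence $|X_{v,m}|\le mK$ at all times. Moreover, by (6), no pair $(v,N)$ is active after a clean-up.

*Choice of the common nodes.* Let $\gamma=1-1/(2N)$. After $i$ rounds, define
$$\Phi_i=\sum_{(v,m)\text{ active}}\big(\gamma^{\tau-i}\,\psi_{v,m}/\eta\big)^m .$$
Since $\gamma^\tau/\eta\le(2/e)^K<1/2$, we have $\Phi_0\le k$.

Consider a pair that is active after $i$ rounds. Suppose that adding $u$ to $X$ multiplies $\psi_{v,m}$ by $1-\epsilon_u$. The last clean-up ensures that $0\le\epsilon_u<1/m$. For random $u$ as above, (6) gives $\mathbb E[\epsilon_u]\ge1/N$. Using $e^{-s}\le1-s/2$ on $[0,1]$ and then Bernoulli's inequality,
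$$\mathbb E\big[(1-\epsilon_u)^m\big]\le1-\frac m2\,\mathbb E[\epsilon_u]\le1-\frac m{2N}\le\gamma^m .$$
Deactivating pairs and cleaning up can only lower the potential. So some node $u$ gives $\Phi_{i+1}\le\Phi_i$, and we find one by trying all nodes of $P$.

*Output.* Each pair that is active at the end contributes more than 1 to $\Phi_\tau\le k$. Hence there are at most $k$ such pairs. Let $m_v$ be the least $m$ for which $(v,m)$ is inactive. Then $\sum_v(m_v-1)\le k$, and so $\sum_vm_v\le2k$. The set $X\cup\bigcup_vX_{v,m_v}$ satisfies every constraint. Its size is at most $2NK+2Kk\le6K\cdot\mathtt{opt}$. ◀

### 3.3 Obtaining a Safe Set for the Deep Clients

We use the following separator lemma twice: once to form regions, and once to repair them.

▶ **Lemma 7.** *Given non-negative weights $\omega$ on $P$ and a threshold $\theta>0$, we can efficiently find a set $H\subseteq P$ and pairwise disjoint subsets of $P$, called regions, such that:*

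1. *$|H|\le(t+1)\,\omega(P)/\theta$;*
2. *every region has weight less than $\theta$;*
3. *if $H$ misses a client $a$, then $\mathtt{Att}(a)\cap P$ is empty or lies within one region.*

**Proof.** Place the weight of each $u\in P$ at $\mathtt{top}(u)$, and process $T$ bottom-up. Whenever the weight remaining in the subtree of the current vertex is at least $\theta$, mark that vertex and remove this weight. At most $\omega(P)/\theta$ vertices are marked. After deleting them, each component of $T$ has original weight less than $\theta$, because its highest vertex was not marked.

Let $Z$ be the union of the marked pieces. The regions are the intersections with $P$ of the components of $G-Z$, ignoring directions. By Property 1, the pieces meeting such a component form a subtree with no marked vertex. This proves the second claim.

For each $b\in Z$ from which a poor node is reachable, put into $H$ a poor node $h(b)$ minimizing $d(b,h(b))$. Then $|H|\le|Z|$, which proves the first claim.

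Finally, suppose that $H$ misses $a$, and let $u\in\mathtt{Att}(a)\cap P$. If a shortest path from $a$ to $u$ contained some $b\in Z$, then
$$d(a,h(b))\le d(a,b)+d(b,u)\le d_{\max}(a),$$
and $H$ would hit $a$. So the path avoids $Z$, and $u$ lies in the component of $G-Z$ that contains $a$. ◀

▶ **Lemma 8.** *A set of at most $(K+3)\cdot\mathtt{opt}$ poor nodes that is safe for the deep clients can be computed efficiently.*

**Proof.** Apply Lemma 7 with weights $y$ and $\theta=t+1$. We obtain a set $H$ with $|H|\le Y$, and regions $C_1,\dots,C_\ell$. Let $B$ be the set of deep clients missed by $H$. For $a\in B$, the set $\mathtt{Att}(a)\cap P$ is non-empty by (4), so it lies in a unique region. This partitions $B$ into sets $B_1,\dots,B_\ell$.

*Patches.* For each $j$, apply Lemma 7 again, with $\theta=1/2$ and with weights equal to $y$ on $C_j$ and zero elsewhere. Call the resulting set $H_j$ the *patch* of $C_j$. It has size at most $2(t+1)\,y(C_j)\le2(t+1)^2$. For $a\in B_j$, the set $\mathtt{Att}(a)\cap P$ has weight at least $1-\eta>1/2$, so it fits in no region of this second application. Hence $H_j$ hits every client of $B_j$.

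*Sampling.* Independently for each $j$, draw $K+1$ independent sets from $z$. Let $S_j$ be the intersection of their union with $C_j$. Then $\mathbb E\big[\sum_j|S_j|\big]\le(K+1)Y$. Put
$$\delta=\eta^K=2^{-K^2}\le\frac1{8(t+1)^2}.$$
The set $S_j$ misses a client $a\in B_j$ with probability $q(a)^{K+1}\le\delta\,q(a)$. In particular, every possible outcome hits the clients of $B_j$ with $q(a)=0$.

For $v\in R$, let $b_v=\sum_{a\in B}w_v(a)q(a)$. If $b_v=0$, then $w_v$ vanishes on $B$, and we ignore $v$. Otherwise define
$$U_{v,j}=\frac1{b_v}\sum_{a\in B_j\text{ missed by }S_j}w_v(a).$$
For fixed $v$ these variables are independent, and $\sum_j\mathbb E[U_{v,j}]\le\delta$.

*Repair.* For each $v$, delete the terms $U_{v,j}$ in decreasing order until the remaining ones sum to at most 1. Let $n_v$ be the number deleted. Output the union of $H$, all the sets $S_j$, and the patches of all regions for which some term was deleted.

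The deep clients missed by the output have total $w_v$-weight at most $b_v$. So the output is safe for the deep clients. Its size is at most
$$Y+\sum_j|S_j|+2(t+1)^2\sum_vn_v .$$
To bound $n_v$, define for $1\le m\le\ell$
$$Z_{v,m}=\delta^m\prod_{j=1}^{\ell}\Big(1+\frac{\min\{mU_{v,j},1\}}{\delta}\Big).$$

▶ **Claim 9.** *We always have $n_v\le\sum_mZ_{v,m}$. Moreover, $\mathbb E\big[\sum_mZ_{v,m}\big]\le4\delta$.*

*Proof of the claim.* Suppose that $n_v\ge m$. We first show that $\sum_j\min\{mU_{v,j},1\}\ge m$. This is clear if $m$ of the terms $U_{v,j}$ are at least $1/m$. Otherwise, delete the $m-1$ largest terms. The remaining terms are all below $1/m$, and they sum to more than 1 because $n_v\ge m$. They alone contribute more than $m$.

By convexity, $\delta^{-s}\le1+s/\delta$ for $s\in[0,1]$. Thus $n_v\ge m$ implies $Z_{v,m}\ge1$, which proves the first statement.

For the second, independence gives
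$$\mathbb E[Z_{v,m}]\le\delta^m\exp\Big(\frac m\delta\sum_j\mathbb E[U_{v,j}]\Big)\le(e\delta)^m .$$
Since $\delta\le1/32$, these bounds sum to at most $4\delta$. ◀

By the claim, the output has size at most $Y+\Gamma$, where
$$\Gamma=\sum_j|S_j|+2(t+1)^2\sum_{v,m}Z_{v,m},\qquad\mathbb E[\Gamma]\le(K+1)Y+k .$$

*Derandomization.* We use $\Gamma$ as a pessimistic estimator [19]. Each $S_j$ has at most $(2n+1)^{K+1}=n^{O(t)}$ outcomes. Each $Z_{v,m}$ is a product with one factor per region. So we can efficiently compute the expectation of $\Gamma$ conditioned on any values of $S_1,\dots,S_j$. Fix these sets one at a time, never increasing the conditional expectation. The output then has size at most $(K+2)Y+k\le(K+3)\,\mathtt{opt}$. ◀

### 3.4 Safe Sets to Integral Solutions

So far we have ignored the capacities of the poor nodes. The maximality of $R$ now restores them. As in [4], split clients are moved to their own nodes. We count these clients by the usual extreme point argument [17].

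▶ **Lemma 10.** *Given a set $X\subseteq P$ that is safe for $A$, we can efficiently compute a replica placement of cost at most $|X|+2k$. For the Multiple policy, we can compute a solution of cost at most $|X|+k$.*

**Proof.** Assign each client hit by $X$ to a node of $X$ to which it is attachable. Every other client $a$ has $q(a)>0$, and we assign it to the rich nodes in the fractions $x(a,v)/q(a)$. By (5) and (3), the load of each $v\in R$ is at most $\sum_aw_v(a)q(a)\le W$.

Consider the flow network with the following edges:

- an edge of capacity $r(a)$ from the source to each client $a$;
- edges of infinite capacity from each client $a$ to the nodes of $(R\cup X)\cap\mathtt{Att}(a)$, taken as a separate layer;
- an edge from each node of $R\cup X$ to the sink, of capacity $W$ on $R$ and infinite capacity on $X$.

The assignment above shows that the maximum flow has value $r(A)$. Start with an integral flow that saturates $R$, and augment it along simple paths to a maximum flow. No augmenting path leaves the sink, so $R$ remains saturated.

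Hence there is an assignment to $R\cup X$ that serves every client and gives every rich node load exactly $W$. These assignments form a polytope defined by non-negativity and $|A|+k$ equations. Compute an extreme point $x'$ of this polytope.

Every $u\in X$ has load less than $W$ under $x'$. Otherwise, we could scale down the assignments to $u$ and discard those to $X\setminus\{u\}$. This would show that $R\cup\{u\}$ is saturable, contradicting maximality. So $x'$ respects all capacities, and the claim for the Multiple policy follows by the integrality of flows.

The point $x'$ has at most $|A|+k$ positive coordinates, and each client accounts for at least one. Thus at most $k$ clients are split. For replica placement, move each split client entirely to its own node, opening a replica there if necessary. No other client is attachable to that node, so its load is at most $W$. ◀

### 3.5 The Approximation Algorithm

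The algorithm computes $R$, solves the LP by Lemma 5, and takes the union of the sets from Lemmas 6 and 8. This union is safe for $A$ and has size at most $(7K+3)\,\mathtt{opt}$. Applying Lemma 10 and the bound $k\le\mathtt{opt}$ yields our main theorem.

▶ **Theorem 11.** *Let $t\ge1$ and $K=\lceil\sqrt{3+2\log_2(t+1)}\,\rceil$. On directed graphs of tree-width at most $t$, replica placement can be approximated within $7K+5$, and the Multiple policy within $7K+4$. The algorithm is deterministic and runs in time $n^{O(t)}$ times a polynomial in the input length.*

## 4 The Multiple Policy on Bounded Tree-width DAGs

We now prove that Theorem 11 is tight up to a constant factor for the Multiple policy. The reduction is from *label cover*. An instance consists of a bipartite graph with edge set $\mathcal E$ and no isolated vertices, a label set $\Sigma$, and a map $f_e:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ *satisfies* the edge $e=(u,v)$, with $u$ on the left, if $f_e(\sigma(u))=\sigma(v)$.

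We use the following known result. It is obtained by applying Raz's parallel repetition theorem to the clause–variable game of 3SAT-5.

▶ **Theorem 12** ([14, 20]). *There is a constant $\beta$ such that the following holds for every fixed $\epsilon\in(0,1/2]$. It is NP-hard to distinguish label cover instances in which all edges can be satisfied from those in which at most an $\epsilon$ fraction can be satisfied, even when $|\Sigma|$ and the maximum degree are at most $\epsilon^{-\beta}$.*

Our gadgets use product sets and complementary sets of labels, as do the set cover reductions of [14, 18]. To keep the tree-width bounded, we place all consistency tests on a single path, at geometrically increasing scales.

### 4.1 Constructing the DAG

Fix an integer $g\ge2$. Take an instance from Theorem 12 with $\epsilon=2^{-10g}$, and let $D$ be its maximum degree. A *list* is a subset of $\Sigma$ of size at most $4g$. Let $s$ be the number of lists.

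A *test* is a pair $(e,L)$ consisting of an edge and a list. Number the tests $1,\dots,M$, where $M=s|\mathcal E|$. Put
$$Q_c=(s\cdot D!)^{|\Sigma|}\,(2\cdot16^g+1)^c\quad(1\le c\le M),\qquad W=2\sum_cQ_c .$$

All edges of the DAG have length one. The non-client nodes are as follows.

- There is a directed path $h_1\to h_2\to\dots\to h_M$.
- For each label cover vertex $w$ and each $\sigma\in\Sigma$, there is a *block* $(w,\sigma)$ of $s\deg(w)$ nodes. Each block node has an edge to $h_1$.

A *slot* of type $(w,\Lambda)$, where $\Lambda\subseteq\Sigma$, is a group of clients. It has one client for each way of choosing one node from every block $(w,\sigma)$ with $\sigma\in\Lambda$. That client has edges to the chosen nodes. If $\Lambda$ is empty, the slot has a single client.

Test number $c$, say $(e,L)$ with $e=(u,v)$, has the following clients of its own:

- a *left slot* of type $(u,f_e^{-1}(L))$;
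- a *right slot* of type $(v,\Sigma\setminus L)$;
- a *filler* client with request $W-Q_c$.

Each of the two slots has total request $Q_c$, divided equally among its clients. These requests are integers by the choice of $Q_c$. Every client of test $c$ also has an edge to $h_1$, and has distance bound $c$. So the non-client nodes to which it is attachable are $h_1,\dots,h_c$ and its chosen block nodes, if any.

The graph is a DAG rooted at $h_M$. For fixed $g$, it has $O(|\mathcal E|)$ nodes and all numbers have $O(|\mathcal E|)$ bits. The instance is feasible. Indeed, every test $c$ has a slot with $\Lambda\neq\emptyset$. Block nodes can serve that slot, while $h_c$ serves the other slot and the filler. A block node is never overloaded, since the total request of all slots is $W$.

To bound the tree-width, delete $h_1$. What remains is a disjoint union of a path, isolated clients, and one subgraph for each $w$. In the subgraph of $w$, the at most $|\Sigma|sD$ block nodes form a vertex cover. Adding $h_1$ to every piece gives tree-width at most $|\Sigma|sD+1$. We have $|\Sigma|,D\le2^{10\beta g}$ and $s\le(|\Sigma|+1)^{4g}$. Hence the tree-width is at most $2^{Cg^2}$ for an absolute constant $C$.

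### 4.2 Relating Labelings and Solutions

▶ **Lemma 13.** *If some labeling $\sigma$ satisfies all edges, then $3M$ replicas suffice.*

**Proof.** Open the path and all blocks $(w,\sigma(w))$. This uses $M+s\sum_w\deg(w)=3M$ replicas.

Consider test number $c$, say $(e,L)$ with $e=(u,v)$. If $\sigma(v)\in L$, then $\sigma(u)\in f_e^{-1}(L)$, and the open block of $u$ serves the left slot. Otherwise, the open block of $v$ serves the right slot. The node $h_c$ serves the other slot and the filler, with load exactly $W$. ◀

▶ **Lemma 14.** *If there is a solution with at most $gM$ replicas, then some labeling satisfies more than a $2^{-10g}$ fraction of the edges.*

**Proof.** Let $\alpha(w,\sigma)$ be the fraction of block $(w,\sigma)$ that is open, and let $\alpha(w)=\sum_\sigma\alpha(w,\sigma)$. Then
$$\sum_{(u,v)\in\mathcal E}\big(\alpha(u)+\alpha(v)\big)=\sum_w\deg(w)\,\alpha(w)\le gM/s=g|\mathcal E| .$$
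So at least half of the edges have $\alpha(u)+\alpha(v)\le2g$. Call these edges *good*. For each right vertex $v$, let $L_v=\{\sigma:\alpha(v,\sigma)>1/2\}$.

Fix a good edge $e=(u,v)$. Then $|L_v|\le4g$, so $(e,L_v)$ is a test. Let $c$ be its number, and put
$$\rho_e=\sum_{\sigma:\ f_e(\sigma)\in L_v}\alpha(u,\sigma).$$

In a slot of type $(w,\Lambda)$, the fraction of clients missed by the open block nodes is $\prod_{\sigma\in\Lambda}(1-\alpha(w,\sigma))$. For the left slot of test $c$, this is at least $1-\rho_e$. For the right slot, it is at least $4^{-\alpha(v)}\ge16^{-g}$, because $1-\xi\ge4^{-\xi}$ for $\xi\in[0,1/2]$.

These missed clients, and the fillers of tests $1,\dots,c$, can be served only by $h_1,\dots,h_c$. Therefore
$$(1-\rho_e+16^{-g})\,Q_c\ \le\ cW-\sum_{j\le c}(W-Q_j)\ =\ \sum_{j\le c}Q_j\ \le\ \Big(1+\frac{16^{-g}}2\Big)Q_c .$$
It follows that $\rho_e\ge16^{-g}/2$. In particular, $\alpha(u)>0$ and $L_v\ne\emptyset$.

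Now label the vertices independently at random. A left vertex $u$ receives $\sigma$ with probability $\alpha(u,\sigma)/\alpha(u)$. A right vertex $v$ receives a uniform element of $L_v$. Where these rules are undefined, use any label. A good edge $e$ is satisfied with probability at least $\rho_e/(2g\cdot4g)$. So the expected fraction of satisfied edges is at least $16^{-g}/(32g^2)$, which exceeds $2^{-10g}$. ◀

### 4.3 Hardness of Approximation

By Lemmas 13 and 14, a $(g/3)$-approximation algorithm for tree-width $2^{Cg^2}$ would distinguish the two cases of Theorem 12. Given $t\ge2^{4C}$, we take $g=\lfloor\sqrt{(\log_2t)/C}\rfloor$ and obtain the following.

▶ **Theorem 15.** *There are constants $c_0>0$ and $t_0$ such that, for every fixed $t\ge t_0$, the Multiple policy with requests and capacity encoded in binary is NP-hard to approximate within $c_0\sqrt{\log t}$. This holds even on rooted DAGs with unit edge lengths and tree-width at most $t$.*

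Together with Theorem 11, this shows that the best polynomial-time ratio for that problem at fixed tree-width $t$ is $\Theta(\sqrt{\log t})$, unless P = NP.
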